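# The Fisher Dimension Bounds by Three Gaussian Integrals

Claude

*Autonomous unpublished manuscript*

## Abstract

Doan et al. (2026) state that learning the Markov equivalence class of a linear Gaussian model on $d$ variables takes between $\Omega(\mathcal F)$ and $O(\mathcal F\log d)$ samples. Here $\mathcal F$, the Fisher dimension, is the inverse square of the weakest partial correlation that has to be detected. We prove both bounds from three elementary Gaussian integrals, with explicit constants and no condition number. The main step bounds the probability of missing a dependence by integrating a pointwise bound on the density of the data. One correction is unavoidable. Doan et al. present two descriptions of $\mathcal F$ as equivalent, and they are not. For the one their argument relies on, we prove both bounds in full. For the one in their formal definition, we prove the lower bound and show that the upper bound is false.

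## 1. Introduction

The PC algorithm learns a causal graph by deciding which partial correlations vanish (Spirtes et al., 2001). A correlation of size $\rho$ becomes visible after about $\rho^{-2}$ observations, so the weakest relevant one should set the sample size. Doan et al. (2026) formalize this through the Fisher dimension $\mathcal F=\rho_{\min}^{-2}$. Their main result consists of an upper bound $C\mathcal F\log(d/\delta)$ for PC, where $C$ depends on the maximum degree and the condition number, and a lower bound $\Omega(\mathcal F)$ for all algorithms.

The analytic work lies in bounding the error of one test. Doan et al. treat the normal approximation to Fisher's $z$-statistic as exact. Rigorous treatments analyze the distribution of the sample correlation or of its ingredients. We bypass that analysis: on the event that the sample correlation is small, the density of the data lies below an exponentially small multiple of another Gaussian density.

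### 1.1. Our contributions

First, we bound the probability of a missed dependence using only $2ab\le a^2+b^2$ and one Gaussian integral (Lemma 3.3). This yields the upper bound with $C=20(\Delta+2)$, where $\Delta$ is the maximum degree (Theorem 3.4).

Second, we obtain the lower bound from an exact second moment of the same density (Theorem 3.6 and Corollary 3.7). These two results and Theorem 3.4 carry the same numbers as their counterparts in Doan et al.

Third, we settle which definition the upper bound needs. Definition 3.1 of Doan et al. uses one conditioning set per edge, whereas their Remark 3.3 and their proof range over other nonzero partial correlations as well. With the former definition the upper bound is false (Proposition 4.1), although it holds if a causal order is supplied (Proposition 4.2).

### 1.2. Related Works

The closest earlier result is that of Kalisch & Bühlmann (2007), whose plan we follow: control each test, then take a union bound. They control a test through Hotelling's (1953) analysis of the density of the sample correlation. This introduces a prefactor of order $n$ and requires partial correlations bounded away from $\pm1$. Harris & Drton (2013) propagate entrywise errors through a matrix inverse, which covers Gaussian copulas but introduces an eigenvalue condition. Wang et al. (2024) obtain optimal rates for polytrees, and Gao et al. (2025) extend them beyond the Gaussian case.

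The shortest rigorous route we know goes through regression, as in work on undirected models by Misra et al. (2020) and Kelner et al. (2020). It represents $\hat\rho/\sqrt{1-\hat\rho^2}$ as $(\tau\chi_m+g)/\chi_{m-1}$, where $\tau=\rho/\sqrt{1-\rho^2}$ and $g$ is standard normal. A power bound then combines a lower chi-square tail, an upper chi-square tail and a normal tail. Inequality (2) below replaces this representation and all three tail estimates. It is an instance of the familiar change-of-measure method, and its right-hand side resembles a factor in Hotelling's density. We have not seen this direct derivation before.

The remaining ingredients are classical. The projection step is due to Fisher (1924), the null estimate is the standard spherical-cap bound, and identity (4) is Pearson's (1904) formula for the mean square contingency of a bivariate normal. The lower bound uses Le Cam's two-point method, as in Doan et al. Our test set is that of restricted strong faithfulness (Uhler et al., 2013), which builds on Ramsey et al. (2006). The counterexamples apply two known phenomena: near-cancellation of paths (Robins et al., 2003) and tangency of the chain and collider models (Evans, 2020).

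## 2. Preliminaries

### 2.1. Linear Gaussian Models and Markov Equivalence

A linear Gaussian structural equation model (SEM) on a directed acyclic graph (DAG) $G$ with vertices $1,\dots,d$ has the form
$$X_i=\sum_{j\in\mathrm{Pa}(i)}\beta_{ji}X_j+\varepsilon_i,$$
with independent $\varepsilon_i\sim\mathcal N(0,\sigma_i^2)$ and $\sigma_i>0$. A *triple* $(i,j,S)$ consists of two distinct vertices and a set containing neither. Its partial correlation $\rho_{ij|S}$ vanishes whenever $S$ d-separates $i$ and $j$. The SEM is *faithful* if the converse holds too.

Like Doan et al., we assume that the true SEM is faithful. We also assume that $G$ has an edge, since otherwise $\rho_{\min}$ is undefined. We write $\Delta$ for its maximum degree and $[G]$ for its Markov equivalence class. We use three standard facts.

- **(F1)** The set $\mathrm{Pa}(i)$ d-separates $i$ from every other vertex that is neither a parent nor a descendant of $i$ (Spirtes et al., 2001).
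- **(F2)** The skeleton and v-structures of $G$ determine $[G]$ (Verma & Pearl, 1990). Meek's rules compute from them the partially directed graph representing $[G]$ (Meek, 1995).
- **(F3)** On any DAG, the unfaithful parameter values form a Lebesgue null set (Spirtes et al., 2001, Theorem 3.2).

### 2.2. Partial Correlation Tests

Arrange $n$ independent observations as the rows of a matrix. Project columns $i$ and $j$ onto the orthogonal complement of the columns in $S$. The sample partial correlation $\hat\rho_{ij|S}$ is the cosine of the angle between the projections. The test with threshold $r$ *accepts* independence if $|\hat\rho_{ij|S}|\le r$ and *rejects* it otherwise.

### 2.3. The PC Algorithm

PC begins with the complete graph and runs through levels $k=0,1,\dots$, stopping when no vertex has more than $k$ neighbors. At level $k$ it visits each adjacent ordered pair $(i,j)$ and tests the $k$-element sets of current neighbors of $i$ other than $j$. At the first acceptance it deletes the edge and records the set as $S_{ij}$.

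Afterwards, each path $i-v-j$ with nonadjacent ends is oriented as $i\to v\leftarrow j$ exactly when $v\notin S_{ij}$. Meek's rules finish the orientation.

## 3. Fisher Dimension and Main Results

### 3.1. Definition of Fisher Dimension

**Definition 3.1** (Fisher Dimension). Let $\mathcal T$ consist of the triples with $\rho_{ij|S}\ne0$ and $|S|\le\Delta$ in which $i$ and $j$ are adjacent or share a neighbor in $G$. Set
$$\rho_{\min}=\min_{(i,j,S)\in\mathcal T}|\rho_{ij|S}|,\qquad \mathcal F=\rho_{\min}^{-2}.$$
Define $\mathcal F_{\rm all}$ in the same way from all triples with $\rho_{ij|S}\ne0$. Define $\mathcal F_{\rm can}$ from the *canonical* triples $(i,j,\mathrm{Pa}(i)\setminus\{j\})$, one for each edge $j\to i$. The three sets of triples are nested, so
$$1\le\mathcal F_{\rm can}\le\mathcal F\le\mathcal F_{\rm all}.$$

*Remark* 3.2 (The Two Descriptions). Definition 3.1 of Doan et al. gives $\mathcal F_{\rm can}$. Their Remark 3.3 instead minimizes over nonzero partial correlations that distinguish $[G]$ from another class. Every nonzero one does so, which gives $\mathcal F_{\rm all}$. Their proof (Appendix B, Steps 3 and 4) needs $\rho_{\min}$ to bound from below every nonzero $|\rho_{ij|S}|$ with $|S|\le\Delta$, which gives a value between $\mathcal F$ and $\mathcal F_{\rm all}$. An upper bound in terms of $\mathcal F$ therefore implies theirs under both of the latter readings.

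### 3.2. Upper Bound on Sample Complexity

**Lemma 3.3** (Error of One Test). *Let $\rho=\rho_{ij|S}$, $m=n-|S|\ge2$ and $0<r<1$. If $\rho=0$ or $|\rho|\ge3r$, then the test with threshold $r$ errs with probability at most $(1-r^2)^{(m-1)/2}$.*

*Proof.* **Step 1: Projection.** Write $(X_i,X_j)$ as a linear function of $X_S$ plus a residual pair $(U,V)$. This pair is Gaussian, is independent of $X_S$ and has correlation $\rho$. Rescaling $X_i$ and $X_j$ does not affect the test, so assume that $U$ and $V$ have variance $1/(1-\rho^2)$.

Condition on the columns in $S$, which are almost surely linearly independent. The projection removes the linear terms. By rotation invariance, the projected columns, written in an orthonormal basis of the complement, are vectors $x,y\in\mathbb R^m$ whose coordinate pairs are independent copies of $(U,V)$. Their density is
$$f_m(x,y)=\frac{(1-\rho^2)^{m/2}}{(2\pi)^m}\exp\Big(-\frac{\|x\|^2+\|y\|^2}{2}+\rho\langle x,y\rangle\Big),\tag{1}$$
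and $\hat\rho=\langle x,y\rangle/(\|x\|\|y\|)$.

**Step 2: Missed dependence.** On the event $|\hat\rho|\le r$,
$$\rho\langle x,y\rangle\le r|\rho|\,\|x\|\|y\|\le r|\rho|\,\frac{\|x\|^2+\|y\|^2}{2}.$$
Insert this into (1) and integrate the resulting bound over all $z=(x,y)\in\mathbb R^{2m}$:
$$\mathbb P(|\hat\rho|\le r)\le\frac{(1-\rho^2)^{m/2}}{(2\pi)^m}\int e^{-(1-r|\rho|)\|z\|^2/2}\,dz=\left(\frac{1-\rho^2}{(1-r|\rho|)^2}\right)^{m/2}.\tag{2}$$
If $|\rho|\ge3r$, this is at most $(1-r^2)^{m/2}$, because
$$(1-r^2)(1-r|\rho|)^2\ge1-r^2-2r|\rho|\ge1-\rho^2.$$

**Step 3: False dependence.** If $\rho=0$, then $y$ is standard Gaussian and independent of $x$. Given $x$, split $y$ into its coordinate $g$ along $x$ and the independent remainder $w\in\mathbb R^{m-1}$. The test rejects exactly when $g^2>s\|w\|^2$, where $s=r^2/(1-r^2)$. Since $\mathbb P(|g|>t)\le e^{-t^2/2}$ for $t\ge0$,
$$\mathbb P(|\hat\rho|>r)\le\mathbb E\,e^{-s\|w\|^2/2}=(1+s)^{-(m-1)/2}=(1-r^2)^{(m-1)/2}.\qquad\square$$

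**Theorem 3.4** (Upper Bound). *Let $0<\delta<1$ and $L=\log(d^{\Delta+2}/\delta)$. If*
$$n\ge\Delta+1+18\,\mathcal F L,$$
*then PC with threshold $r=\sqrt{2L/(n-\Delta-1)}$ returns $[G]$ with probability at least $1-\delta$. In particular, it suffices that*
$$n\ge20(\Delta+2)\,\mathcal F\log(d/\delta).$$

*Proof Sketch.* The hypothesis gives $3r\le\rho_{\min}$. By Lemma 3.3 and a union bound, with probability at least $1-\delta$ the test is correct on $\mathcal T$ and on every independence with $|S|\le\Delta$. These answers force the correct skeleton and v-structures. The full proof is in Appendix A. $\square$

*Remark* 3.5 (Fisher's $z$-Test). The proof also covers PC run with the $z$-test at critical value $2\sqrt L$. That test has threshold $r=\tanh t$, where $t=2\sqrt{L/(n-|S|-3)}$. If $n\ge\Delta+3+36\mathcal FL$, then $t\le\rho_{\min}/3$ and $t/\sqrt2\le r\le t$. Lemma 3.3 bounds each relevant error by $e^{-(m-1)t^2/4}\le e^{-L}$, which is all that Appendix A uses. This remains true if the data are centered, since centering projects out the all-ones column and lowers $m$ by one.

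### 3.3. Lower Bound on Sample Complexity

The *decoupling* of a Gaussian law $P$ at $(i,j,S)$ is the Gaussian law $Q$ with density
$$q(x)=p(x)\,\frac{p(x_i\mid x_S)\,p(x_j\mid x_S)}{p(x_i,x_j\mid x_S)}.\tag{3}$$
It sets $\rho_{ij|S}$ to zero. It preserves the law of $X_S$, the two conditional marginals, and the law of the other variables given $(X_i,X_j,X_S)$. This is the sense in which two laws differ only in one partial correlation in Appendix C of Doan et al.

For laws $P,Q$ with DAGs $G,H$, the *total error* of a possibly randomized algorithm $\mathcal A$ is $P^n(\mathcal A\ne[G])+Q^n(\mathcal A\ne[H])$.

**Theorem 3.6** (Lower Bound). *Let $P,Q$ be linear Gaussian SEMs on DAGs $G,H$ with $[G]\ne[H]$. Suppose that $Q$ is the decoupling of $P$ at a triple with partial correlation $\rho\ne0$. If $n\le1/(2\rho^2)$, every algorithm has total error at least $1/2$.*

*Proof Sketch.* A Gaussian integral gives $\mathbb E_Q(p/q)^2=1/(1-\rho^2)$. By Cauchy–Schwarz, $4\,\mathrm{TV}(P^n,Q^n)^2\le(1-\rho^2)^{-n}-1\le1$. Appendix B contains the full proof and that of the corollary below. $\square$

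**Corollary 3.7.** *Let $P$ be a faithful SEM on $G$, let $\rho_{ij|S}\ne0$, and let $n<1/(2\rho_{ij|S}^2)$. There is a faithful SEM on a DAG $H\notin[G]$, in which $S$ d-separates $i$ and $j$, such that every algorithm has total error at least $1/2$ on the two models. For a canonical triple, $H$ can be taken to be $G$ with one edge deleted.*

Choosing a minimizing triple gives the $\Omega(\mathcal F)$ bound of Doan et al., with constant $1/2$, for each of the three versions of $\mathcal F$. As in their proof, necessity is meant in the two-point sense. The competing model may have larger Fisher dimension and, for a noncanonical triple, larger degree.

## 4. The Canonical Test Set

### 4.1. Failure of the Upper Bound

**Proposition 4.1** (Counterexamples). *There are pairs of faithful SEMs on three vertices, with $\Delta=2$ and covariance condition number at most $4$, as follows.*

1. *For each $0<a\le1/4$, there are a chain and a collider, both with $\mathcal F_{\rm can}\le2/a^2$, on which every algorithm has total error at least $1/2$ whenever $n\le1/(2a^4)$.*
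2. *For each $n$, there are a triangle and a collider, both with $\mathcal F_{\rm can}\le1024$, on which every algorithm has total error at least $1/2$.*

*Proof Sketch.* Make $\rho_{13}$ much smaller than every canonical partial correlation, decouple at $(1,3,\varnothing)$, and apply Theorem 3.6. The computation is in Appendix C. $\square$

With $\delta=1/5$, an upper bound in terms of $\mathcal F_{\rm can}$ would give total error at most $2/5$ on the first pair from $O(a^{-2})$ samples. This is impossible for small $a$. The second pair shows that no bound depending only on $d$, $\Delta$, $\delta$ and upper bounds for $\mathcal F_{\rm can}$ and the condition number can hold.

### 4.2. Special Case: Known Causal Order

**Proposition 4.2** (Known Order). *Suppose that a topological order of $G$ is given, and let $\kappa$ be the condition number of the covariance matrix. Then $G$ can be recovered with probability at least $1-\delta$ whenever*
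$$n\ge40(\Delta+1)\,\kappa\,\mathcal F_{\rm can}\log(d/\delta).$$

*Proof.* We use a two-set neighborhood search in the style of Bresler et al. (2013) and Misra et al. (2020). Let $j$ precede $i$, and let $A,B$ range over sets of at most $\Delta$ predecessors of $i$. Declare $j\to i$ if there is an $A$ such that, for every $B$, the test rejects at $(i,j,(A\cup B)\setminus\{j\})$.

Consider a set $S$ of predecessors of $i$ that omits $j$ and contains $\mathrm{Pa}(i)\setminus\{j\}$. Since $\varepsilon_i$ is independent of $(X_j,X_S)$, the equation for $X_i$ gives
$$\rho_{ij|S}^2=\frac{\beta_{ji}^2v_S}{\beta_{ji}^2v_S+\sigma_i^2},\qquad v_S=\mathrm{Var}(X_j\mid X_S),$$
where $\beta_{ji}=0$ if $j$ is not a parent. Every $v_S$ lies between the extreme eigenvalues of the covariance matrix. For a parent $j$, comparison with the canonical set therefore gives $\rho_{ij|S}^2\ge1/(\kappa\mathcal F_{\rm can})$.

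Apply Step 1 of Appendix A with $2\Delta$ and $\kappa\mathcal F_{\rm can}$ in place of $\Delta$ and $\mathcal F$, including in the threshold. With probability at least $1-\delta$, the test is correct on all such triples with $|S|\le2\Delta$. Then $A=\mathrm{Pa}(i)$ certifies every parent, and $B=\mathrm{Pa}(i)$ excludes every nonparent. $\square$

## 5. Discussion and Outlook

Both bounds come from the density (1). One integral controls missed dependences, a second controls false ones, and a third gives the lower bound. The first needs no concentration inequality, because a test only has to keep $\hat\rho$ away from zero, not close to $\rho$.

The argument uses Gaussianity in an essential way, and we have not optimized its constants. We also do not determine the sample complexity of each instance when competing models must obey the same degree bound.

## Impact Statement

This work is theoretical. Its practical caution is that a small value of $\mathcal F_{\rm can}$ does not certify that a causal structure is easy to learn.

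## A. Full Proof of the Upper Bound

*Proof of Theorem 3.4.*

**Step 1: Union bound.** The second sample size condition implies the first, because $L\le(\Delta+2)\log(d/\delta)$ and $\mathcal F\log(d/\delta)\ge1/2$. The first gives $3r\le\rho_{\min}$.

Consider the triples with $|S|\le\Delta$ that either lie in $\mathcal T$ or have zero partial correlation. There are at most $d^{\Delta+2}$ of them. By Lemma 3.3, the test errs on each with probability at most
$$e^{-(n-\Delta-1)r^2/2}=e^{-L}=\delta/d^{\Delta+2}.$$
So with probability at least $1-\delta$ it is correct on all of them. Assume that this event occurs.

**Step 2: Skeleton.** If $i,j$ are adjacent in $G$, faithfulness puts every $(i,j,S)$ with $|S|\le\Delta$ in $\mathcal T$. Hence no true edge is deleted through level $\Delta$.

If $i,j$ are nonadjacent, name them so that $j$ is not a descendant of $i$. By (F1), the test accepts at $(i,j,\mathrm{Pa}(i))$. The parents of $i$ remain its neighbors, so the edge $i-j$ is deleted by level $|\mathrm{Pa}(i)|\le\Delta$. Thus PC reaches the true skeleton and stops before level $\Delta+1$.

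**Step 3: Orientation.** Let $i-v-j$ have nonadjacent ends. The triple $(i,j,S_{ij})$ was accepted, so it is not in $\mathcal T$. As $i$ and $j$ share a neighbor, its partial correlation must be zero. By faithfulness, $S_{ij}$ blocks the path $i-v-j$, which means that $v\notin S_{ij}$ exactly when $v$ is a collider on it. PC therefore finds the true v-structures and returns $[G]$ by (F2). $\square$

## B. Full Proof of the Lower Bound

*Proof of Theorem 3.6.*

**Step 1: Second moment.** Rescale the residual pair $(U,V)$ as in Lemma 3.3. Under $P$ it has the density $f_1$ of (1). Under $Q$ its density is the product of the marginals,
$$h(u,v)=\frac{1-\rho^2}{2\pi}\,e^{-(1-\rho^2)(u^2+v^2)/2}.$$
By (3), $p/q=f_1(U,V)/h(U,V)$. Hence
$$\mathbb E_Q\Big(\frac pq\Big)^2=\frac1{2\pi}\iint e^{-(1+\rho^2)(u^2+v^2)/2+2\rho uv}\,du\,dv=\frac1{\sqrt{(1+\rho^2)^2-4\rho^2}}=\frac1{1-\rho^2}.\tag{4}$$

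**Step 2: Two-point bound.** Under $Q^n$, the likelihood ratio $\ell=dP^n/dQ^n$ has mean $1$ and second moment $(1-\rho^2)^{-n}\le(1-n\rho^2)^{-1}\le2$. Therefore
$$\mathrm{TV}(P^n,Q^n)=\tfrac12\,\mathbb E|\ell-1|\le\tfrac12\sqrt{\mathbb E\ell^2-1}\le\tfrac12,$$
and the last inequality is strict if $n\rho^2<1/2$. Let $E$ be the event that the algorithm outputs $[G]$. The total error is at least $1-P^n(E)+Q^n(E)\ge1-\mathrm{TV}(P^n,Q^n)\ge1/2$. $\square$

*Proof of Corollary 3.7.* Choose a DAG $D$ over which $P$ factorizes and in which $i$ has parent set $S\cup\{j\}$. For a canonical triple take $D=G$. Otherwise take a complete DAG whose order begins with $S,j,i$.

Decoupling replaces the factor $p(x_i\mid x_j,x_S)$ by $p(x_i\mid x_S)$. So $Q$ is a linear Gaussian SEM on the DAG $H$ obtained from $D$ by deleting $j\to i$. By (F1), $S$ d-separates $i$ and $j$ in $H$. It does not in $G$, so $H\notin[G]$.

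Step 2 above gives $\mathrm{TV}(P^n,Q^n)<1/2$. This distance is continuous in the parameters of $Q$. By (F3), we can perturb them to a faithful SEM on $H$ while keeping the inequality. The total error is then at least $1/2$ as before. $\square$

## C. Proof of the Counterexamples

*Proof of Proposition 4.1.*

**Step 1: The chain and the triangle.** For $0<a\le1/4$ and $0<\eta\le a^2$, let $P$ be the centered Gaussian law with covariance
$$\begin{pmatrix}1&a&\eta\\a&1&a\\\eta&a&1\end{pmatrix}.$$
Its marginal correlations are nonzero, and
$$\mathrm{Cov}(X_1,X_2\mid X_3)=\mathrm{Cov}(X_2,X_3\mid X_1)=a(1-\eta),\qquad \mathrm{Cov}(X_1,X_3\mid X_2)=\eta-a^2.$$
If $\eta=a^2$, then $P$ is a faithful SEM on the chain $1\to2\to3$, with $\mathcal F_{\rm can}=a^{-2}$.

If $\eta\le a^2/2$, it is a faithful SEM on the triangle obtained by adding $1\to3$. All conditional variances are at most $1$, so the three canonical partial correlations have absolute values at least $a$, $a(1-\eta)$ and $a^2/2$. Thus $\mathcal F_{\rm can}\le4/a^4$.

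**Step 2: The collider.** Let $Q$ be the decoupling of $P$ at $(1,3,\varnothing)$. Under $Q$, the variables $X_1,X_3$ are independent standard normals and
$$X_2=b(X_1+X_3)+\varepsilon,\qquad b=\frac a{1+\eta},\qquad \mathrm{Var}(\varepsilon)=1-2ab.$$
Each adjacent pair has covariance $b$, both marginally and given the third variable. Also $\mathrm{Cov}(X_1,X_3\mid X_2)=-b^2/\mathrm{Var}(X_2)\ne0$. So $Q$ is faithful to $1\to2\leftarrow3$, which is equivalent to neither the chain nor the triangle. For this model,
$$\mathcal F_{\rm can}=\frac{b^2+1-2ab}{b^2}\le\frac1{b^2}\le\frac2{a^2}.$$

**Step 3: Condition numbers.** Under $Q$, $\mathrm{Var}(X_2)=1-2b(a-b)\in[7/8,1]$. Every other variance under $P$ or $Q$ equals $1$. In both covariance matrices the off-diagonal entries are nonnegative and sum to at most $1/2$ in each row. By Gershgorin's theorem all eigenvalues lie in $[3/8,3/2]$, so both condition numbers are at most $4$.

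**Step 4: Conclusion.** By Theorem 3.6, every algorithm has total error at least $1/2$ on $P,Q$ when $n\le1/(2\eta^2)$. For part 1 take $\eta=a^2$. For part 2 take $a=1/4$ and $\eta=\min\{1/32,(2n)^{-1/2}\}$. $\square$
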